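# The Complexity of Regularized Nonconvex Variational Inequalities: Auxiliary Problems and Nearly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterative methods for variational inequalities on uniformly prox-regular sets count the solution of a nonconvex auxiliary problem as one step. We determine the full computational cost of these inequalities in $\mathbb R^n$, for operators that are pseudomonotone in the regularized sense of Balooee and without a mixed term. If the operator is continuous, a solution always exists. If it is Lipschitz, the set is compact and a feasible point is given, the number of auxiliary problems needed for an $\varepsilon$-solution is polynomial in the input size and $\log(1/\varepsilon)$. If, in addition, projections can be computed in some (possibly exponentially thin) neighborhood of the set, the problem is complete for the promise class PromiseUEOPL. Hardness holds for the operator $u\mapsto u-a$ on a set of diameter at most 3 defined by one quartic inequality, for any prescribed prox-regularity radius $r\ge100$. Under Turing reductions it holds even at accuracy $1/20$. For convex sets with the same description, the ellipsoid method computes this solution in polynomial time.

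**Keywords** Regularized nonconvex variational inequalities · Auxiliary principle technique · Prox-regularity · Ellipsoid method · Unique end of potential line

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 68Q17 · 90C26

## 1 Introduction

The classical theory of variational inequalities [1] and the auxiliary principle technique [2] require a convex feasible set. The uniformly $r$-prox-regular sets, or sets of reach at least $r$ [3–5], are a natural substitute. Projection onto such a set is unique and locally Lipschitz within distance $r$, and convexity is the case $r=\infty$. Projection and predictor–corrector methods have accordingly been extended to them; see, for example, [6,7].

Balooee [8] showed that the convergence proofs of [7] are invalid. He corrected the formulation by making the regularizing term proportional to $\|Tu\|$, and he introduced a matching notion of pseudomonotonicity. His theorems assume that a solution exists and that every auxiliary problem has been solved. The question behind this literature therefore remains: can these inequalities be solved efficiently, at least when the set is very close to convex?

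For convex sets the answer is known. A membership test suffices for polynomial-time convex optimization over a centered convex body [9]. Anagnostides et al. [10] solve Lipschitz variational inequalities with a Minty point in polynomial time, and [11] treats set-valued inclusions through resolvents. Without a monotonicity-type assumption, quadratic operators on a Euclidean ball are already PPAD-hard [12]. For prox-regular sets, the analyses known to us count projections. This includes recent methods that need only one projection [13].

This paper has three goals, all in $\mathbb R^n$ and all for the problem of [8] without its mixed term.

1. We show that continuity and the pseudomonotonicity of [8] imply the existence of a solution (Theorem 3.1).
2. For Lipschitz pseudomonotone operators on compact sets with a known feasible point, we reduce the inequality to polynomially many auxiliary problems (Theorem 3.2).
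3. When projections can also be computed near the set, we prove that the problem is complete for PromiseUEOPL (Theorems 3.3 and 4.1). This is the main result.

The class PromiseUEOPL was introduced by Fearnley et al. [14]. It contains simple stochastic games, the P-matrix linear complementarity problem and unique sink orientations. Its complete problems have no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [15,16]. Our hard instances are single projections onto sets $\{p\le0\}$, where $p$ is an explicit quartic polynomial whose rational coefficients may be exponentially large. The ratio of reach to diameter can be prescribed freely. Thus, unless PromiseUEOPL is solvable in polynomial time, the tractability of convex sets does not extend to any finite value of this ratio.

Several ideas are borrowed. Comparing strongly and weakly convex sets of the same radius goes back to Vial [17], and deepening a cut by an extra gradient step is from [10]. Embedding a discrete path in a continuous problem follows [16,18]. The shifted grids are as in [19], and encoding a circuit by a quartic is as in [20]. The main new point is an encoding whose sublevel set has arbitrarily large reach and whose length depends on the hidden answer.

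## 2 Preliminaries and Basic Facts

Let $K\subset\mathbb R^n$ be nonempty and closed, with distance function $d_K$. We write $\mathbb B(x,\rho)$ for a closed ball. The proximal normal cone $N_K(w)$ consists of the vectors $\xi$ for which some $\alpha$ satisfies $\langle\xi,v-w\rangle\le\alpha\|v-w\|^2$ for all $v\in K$. It is enough to check this for $v$ near $w$.

**Definition 2.1** The set $K$ is *$r$-prox-regular* if

$$\langle\xi,v-w\rangle\le\frac{\|\xi\|}{2r}\|v-w\|^2,\qquad\forall v,w\in K,\ \xi\in N_K(w).\tag{1}$$

**Lemma 2.1** [3–5] *Let $K$ be $r$-prox-regular.*

(a) *If $d_K(x)<r$, then $x$ has a unique nearest point $Px\in K$, and $x-Px\in N_K(Px)$.*

(b) *If $\xi\in N_K(w)$ and $\|\xi\|<r$, then $P(w+\xi)=w$.*

(c) *For $d<r$, the map $P$ is $\frac r{r-d}$-Lipschitz on $\{d_K\le d\}$.*

We use the Turing model, with all numbers written in binary. The next lemma is the central-cut ellipsoid method [9, Theorem 3.2.1], applied to the ball $\mathbb B(z,\gamma/10)$.

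**Lemma 2.2** *Let $z$ be an unknown point in a given ball of radius $R\geq1$, and let $0<\gamma\le1$. Suppose that a routine, given a rational $x$, either stops or returns a rational $g$ with $\|g\|\le10$ and $\langle g,x-z\rangle\ge\gamma$. Then a deterministic method makes the routine stop. Its number of calls, their bit lengths and its additional work are bounded by a known polynomial in $n$ and the bit lengths of $\gamma$ and the ball.*

**Definition 2.2** An instance of LINE consists of an integer $L$, a string $x_0\in\{0,1\}^m$ and Boolean circuits $\mathsf S,\mathsf P,\mathsf W$. It is promised that there are strings $x_1,\dots,x_L$ such that

- $\mathsf W(x,i)=1$ if and only if $x=x_i$, for $0\le i\le L$;
- $\mathsf S(x_i,i)=x_{i+1}$ for $i<L$, and $\mathsf P(x_i,i)=x_{i-1}$ for $i>0$.

The task is to find the *answer* $x_L$.

**Lemma 2.3** [14–16] *LINE is PromiseUEOPL-complete, with or without the circuit $\mathsf P$.*

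Indeed, the defining problem of the class asks for the end of a single reversible path along which an integer potential increases. Repeating each vertex according to the increase of the potential, and repeating the last vertex up to a fixed time, gives LINE. Without $\mathsf P$, LINE is Sink-of-Verifiable-Line, which reduces back to the defining problem by reversible pebbling [14, Sect. 3.1].

## 3 Formulations, Algorithms and Upper Bounds

Let $K$ be $r$-prox-regular and let $T:K\to\mathbb R^n$. Put

$$E(u,v)=\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2 .$$

The *regularized nonconvex variational inequality* [8, (42)] asks for $u\in K$ such that

$$E(u,v)\ge0,\qquad\forall v\in K.\tag{2}$$

By (1), this is equivalent to $-Tu\in N_K(u)$.

**Definition 3.1** [8, Definition 3.1(a)] The operator $T$ is *pseudomonotone* if $E(u,v)\ge0$ implies $E(v,u)\le0$ for all $u,v\in K$.

Given $u\in K$ and $\rho>0$ with $\rho\|Tu\|<r$, the auxiliary problem [8, (51)] asks for $w\in K$ such that

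$$\langle\rho Tu+w-u,v-w\rangle+\frac{\rho\|Tu\|}{2r}\|v-w\|^2\ge0,\qquad\forall v\in K.$$

Its unique solution is $P(u-\rho Tu)$. This point is a solution by (1), and expanding $\|v-(u-\rho Tu)\|^2$ shows that every solution is a nearest point. So an auxiliary problem is the projection of a point lying at distance less than $r$ from a known point of $K$.

In the proofs of this section, except that of Lemma 3.1, we rescale so that $r=1$. When $Tw\ne0$, put $t(w)=Tw/\|Tw\|$. Then $E(w,v)\le0$ says that $v\in\mathbb B(w-t(w),1)$.

**Theorem 3.1** *Let $K\subset\mathbb R^n$ be nonempty, closed and $r$-prox-regular. If $T$ is continuous and pseudomonotone, then (2) has a solution.*

*Proof* We may assume that $T$ has no zero and that some $u_0\in K$ is not a solution. Then $c=u_0-t(u_0)$ satisfies $d_K(c)<1$. Choose $\alpha>0$ with $d_K(c)+\alpha<1$, and put

$$K'=\{v\in K:\|v-c\|^2\le1+\alpha^2\},\qquad C=\operatorname{conv}K'.$$

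A convex combination $x=\sum\theta_iv_i$ of points of $K'$ satisfies
$$\sum\theta_i\|v_i-x\|^2\le1+\alpha^2-\|x-c\|^2.$$
Hence $d_K(x)<1$ if $\|x-c\|>\alpha$. If $\|x-c\|\le\alpha$, the same holds by the choice of $\alpha$. Therefore the maps

$$g_j(x)=t(Px)+\frac{x-Px}{\max\{d_K(x),1/j\}},\qquad j=1,2,\dots,$$

are continuous on the compact convex set $C$. By Brouwer's theorem there is $x_j\in C$ with $\langle g_j(x_j),v-x_j\rangle\ge0$ for all $v\in C$. Let $w_j=Px_j$. The definition of $g_j$ gives $\langle g_j(x_j),x_j-w_j\rangle\ge-1/j$. By (1),

$$\langle t(w_j),v-w_j\rangle+\tfrac12\|v-w_j\|^2\ge\langle g_j(x_j),v-w_j\rangle\ge-1/j,\qquad\forall v\in K'.$$

A cluster point $w$ of $\{w_j\}$ thus satisfies $E(w,v)\ge0$ on $K'$. Taking $v=u_0$ and using pseudomonotonicity, we get $\|w-c\|\le1$. So $K'$ contains all points of $K$ near $w$, and $-Tw\in N_K(w)$. □

*Example 3.1* The radius in Definition 3.1 cannot be enlarged. Let $K$ be the unit circle, let $J$ be the rotation by a right angle, and let $Tu=u+\alpha Ju$ with $\alpha>0$. If $r$ is replaced by $\sqrt{1+\alpha^2}$ in $E$, then $E(u,v)+E(v,u)=0$. Yet $Tu$ is never normal to $K$.

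We now formulate the computational problem. A point $w\in K$ is an *$\varepsilon$-solution* if $\operatorname{dist}(-Tw,N_K(w))\le\varepsilon$.

A *local projector of radius $s\le r/2$* is a deterministic routine that takes rational $x$ and $\delta>0$. It either reports correctly that $d_K(x)>s$, or returns a point within $\delta$ of $Px$. It may do the latter only if $d_K(x)<r$.

**Definition 3.2** An instance of RNVI consists of rationals $r,s,\varepsilon,\Lambda>0$, a rational point $u_0\in K$, a local projector of radius $s$, and a deterministic routine evaluating $T:\mathbb R^n\to\mathbb R^n$ to any requested accuracy. Both routines run within a fixed polynomial time bound. It is promised that

- $K$ is compact and $r$-prox-regular;
- $T$ is $\Lambda$-Lipschitz;
- on $K$, the operator $T$ is pseudomonotone and $\|T\|\le\Lambda$.

The task is to find a rational point within $\varepsilon$ of an $\varepsilon$-solution.

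The following lemma shows that a regular polynomial constraint supplies a local projector.

**Lemma 3.1** *Let $p$ be a rational polynomial of fixed degree, and let $K=\{p\le0\}\subset\mathbb B(0,R)$ be $r$-prox-regular. Suppose that $\|\nabla p\|\ge\sigma>0$ on $\{p=0\}$. From $p,R,r,\sigma$ one can construct in polynomial time a polynomial-time local projector.*

*Proof* Assume $\sigma\le1$. Let $M\ge1$ bound $\|\nabla p\|$ and $\|\nabla^2p\|$ on $\mathbb B(0,R+2)$, and put

$$s=\min\Big\{\frac{\sigma^2}{128M^2},\frac{\sigma r}{16M}\Big\},\qquad\varrho=\frac{8Ms}\sigma .$$

If $p(x)\le0$, return $x$. Otherwise, report $d_K(x)>s$ if $\|x\|>R+1$, or $p(x)>Ms$, or $\|\nabla p(x)\|<\sigma/2$. Each of these reports is correct.

In the remaining case, consider on $\mathbb B(x,\varrho)$ the maps

$$q(y)=p(y)+\langle\nabla p(y),x-y\rangle,\qquad\Psi(y)=x-q(y)\frac{\nabla p(y)}{\|\nabla p(y)\|^2}.$$

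On this ball, $\|\nabla p\|\ge\sigma/4$, $|q|\le2Ms$ and $\|\nabla q\|\le M\varrho$. Hence $\Psi$ maps the ball into itself, with Lipschitz constant at most
$$4M\varrho/\sigma+32M^2s/\sigma^2\le1/2.$$
Its fixed point is a zero of $p$, so $d_K(x)\le\varrho<r$. By the Lagrange rule, $Px$ is a fixed point of $\Psi$ in the ball. Iterating $\Psi$ with rounding therefore computes $Px$. □

### 3.1 Reduction to Auxiliary Problems

After rescaling to $r=1$, enlarge $\Lambda$ to an integer at least $\max\{2,1/\varepsilon\}$. Put

$$\kappa=\frac{\Lambda^{-4}}{10},\qquad\omega=\frac{\kappa^2}{32},\qquad\rho=\frac{\omega\Lambda^{-4}}{64}.$$

We first describe the method in exact arithmetic. Every test has two overlapping alternatives, and any true alternative may be chosen.

At $u_0$, and at each computed projection $w$, we either find $\|Tw\|\le1/\Lambda$ and stop, or find $\|Tw\|\ge1/(2\Lambda)$ and continue. Consequently, at the points that are used,

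$$\|t(w)-t(w')\|\le4\Lambda^2\|w-w'\|.\tag{3}$$

Also, $w$ is an $\varepsilon$-solution whenever $\|t(w)+\xi\|\le\Lambda^{-2}$ for some $\xi\in N_K(w)$.

**Algorithm 3.1** Put $c=u_0-t(u_0)$ and $u_1=P(u_0-t(u_0)/2)$. If $\|u_1-u_0\|\le2\kappa$, stop at $u_1$. If $\|u_1-u_0\|\ge\kappa$, run the method of Lemma 2.2 on $\mathbb B(u_0,2)$, answering a query $x$ as follows.

*Step 1.* If $\|x-c\|\ge1.1$, return $g=(x-c)/\|x-c\|$. If $\|x-c\|\le1.2$, go to Step 2.

*Step 2.* Let $J$ be the least integer with $\omega(5/4)^J\ge1.2$. For $j=0,\dots,J$, let $y_j$ be the point of $\mathbb B(c,\omega(5/4)^j)$ nearest to $x$. Compute
$$w_j=Py_j,\qquad\ell_j=\|y_j-c\|,\qquad D_j=1-\|y_j-w_j\|.$$
If $D_j\ge\ell_j/2+\omega$, continue. If $D_j\le\ell_j/2+2\omega$, return
$$g=2(c'-c),\qquad\text{where}\quad c'=w_j+\frac{y_j-w_j}{\|y_j-w_j\|}.$$

*Step 3.* Now $y_J=x$. Put $u=Px$, $x'=x-\rho t(u)$ and $w=Px'$. If $\|x'-w\|\le\rho/2$, return $g=t(w)$. If $\|x'-w\|\ge\rho/4$, put
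$$\xi=\frac{x'-w}{\|x'-w\|},\qquad g=t(w)+\xi.$$
Stop at $w$ if $\|g\|\le\Lambda^{-2}$, and return $g$ if $\|g\|\ge\Lambda^{-2}/2$.

**Proposition 3.1** *Let $u^*$ solve (2). Algorithm 3.1 stops only at $\varepsilon$-solutions. Each point that it projects is within $1-\omega/2$ of a previously known point of $K$. Each returned vector satisfies $\|g\|\le5$ and $\langle g,x-u^*\rangle\ge\omega^2$.*

*Proof* Pseudomonotonicity gives

$$\langle t(w),u^*-w\rangle\le-\tfrac12\|u^*-w\|^2\tag{4}$$

whenever $w\in K$ and $Tw\ne0$. In particular $\|u^*-c\|\le1$, which settles Step 1.

Let $\Delta=u_1-u_0$. The vector $-t(u_0)-2\Delta$ is normal at $u_1$. By (3), its sum with $t(u_1)$ has norm at most $5\Lambda^2\|\Delta\|$. This justifies the initial stop. Since $u_1$ is a nearest point, $\|\Delta\|^2+\langle t(u_0),\Delta\rangle\le0$. Hence $\|u_1-c\|^2\le1-\|\Delta\|^2$. If the algorithm continues, it follows that

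$$\|u_1-c\|\le1-16\omega.\tag{5}$$

In Step 2, we have $\|y_0-u_1\|\le1-15\omega$. If the loop continues past $j$, then
$$\|y_{j+1}-w_j\|\le1-D_j+\ell_j/4\le1-\omega.$$
So all these projections are of the stated kind.

Suppose that Step 2 returns a vector at index $j$. By (5), $D_j\ge16\omega-\ell_j$. Therefore $\ell_j\ge8\omega$ and $0<D_j\le3\ell_j/4\le0.9$. By (1), the open unit ball about $c'$ misses $K$. Consider the affine function

$$h(z)=\|z-c\|^2-\|z-c'\|^2,$$

whose gradient is $g$. It satisfies
$$h(u^*)\le0,\qquad h(c)\le0,\qquad h(y_j)=\ell_j^2-D_j^2\ge\omega^2.$$
Since $y_j$ lies between $c$ and $x$, we get $h(x)\ge\omega^2$. Thus $\langle g,x-u^*\rangle\ge\omega^2$. Moreover, $\|g\|\le2(\ell_j+D_j)\le5$.

In Step 3, we have $\|x-u\|\le1-\omega$ and $\|x'-u\|\le1-\omega/2$. Lemma 2.1(c) and (3) give $\|t(w)-t(u)\|\le\Lambda^{-2}/8$. For either choice of $g$, (1) and (4) give $\langle g,w-u^*\rangle\ge0$. It remains to estimate

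$$\langle g,x-w\rangle=\langle g,x'-w\rangle+\rho\langle g,t(u)\rangle .$$

If $g=t(w)$, this is at least $\rho/4\ge\omega^2$. If $g=t(w)+\xi$, then $\langle g,\xi\rangle=\langle g,t(w)\rangle=\|g\|^2/2$. In that case it is at least

$$\rho\Big(\frac{\|g\|^2}2-\frac{\|g\|\Lambda^{-2}}8\Big)\ge\frac{\rho\Lambda^{-4}}{16}\ge\omega^2 .\qquad\square$$

An *$(\eta,\delta)$-call*, where $\delta\le\eta$ and $r=1$, is a pair of rational points $(u,a)$ with $d_K(u)\le\delta$ and $\|a-u\|\le1-2\eta$. Its answer is a rational point within $\delta$ of $Pa$. This is the finite-precision form of the auxiliary problem.

**Theorem 3.2** *Consider an instance of RNVI, rescaled as above, and let $\eta=\omega/8$. There is a computable $\delta_0>0$ of polynomial bit length with the following property. For every $\delta\le\delta_0$, the instance can be solved deterministically with $(\eta,\delta)$-calls, in time polynomial in its size and $\log(1/\delta)$. The local projector is not used.*

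*Proof* Theorem 3.1 provides $u^*\in\mathbb B(u_0,2)$. Run Algorithm 3.1 with errors at most $\delta$.

Each quantity in the algorithm is obtained from $x$ and $u_0$ through a bounded number of operations. These are arithmetic operations, norms, evaluations of $T$, projections onto balls, projections of points with $d_K\le1-\omega/2$, and divisions by numbers at least $\Lambda^{-O(1)}$. The earlier points in Step 2 serve only as the base points of later calls, so their errors do not accumulate. All errors are therefore at most $\Lambda^{O(1)}\delta$.

Each test has an overlap of at least $\Lambda^{-O(1)}$. For small enough $\delta_0$, all tests can thus be decided, all calls are valid, and the computed vectors satisfy Lemma 2.2 with $\gamma=\omega^2/2$. A query uses $O(\log\Lambda)$ calls. When the algorithm stops, its computed point is within the required distance of an $\varepsilon$-solution. □

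### 3.2 Auxiliary Problems as Lines

We solve a call by moving the projected point from $u$ to $a$ in very small steps. Prox-regularity allows each intermediate projection to be verified without knowing the earlier ones.

**Proposition 3.2** *Suppose that $K$ has a polynomial-time local projector of radius $s$. Every $(\eta,\delta)$-call with $\delta\le\eta s/10$ reduces in polynomial time to LINE without $\mathsf P$.*

*Proof* Every $b\in[u,a]$ has $d_K(b)\le1-\eta$. Define

$$Z(b)=Pb+s(b-Pb),\qquad G_b(x)=x-sb-(1-s)Px .$$

By Lemma 2.1, $Z$ is $(1/\eta)$-Lipschitz on $[u,a]$, $d_K(Z(b))\le(1-\eta)s$, and $G_b(Z(b))=0$. Put $\mu=\eta s/2$ and $U=\{d_K\le(1-\eta/2)s\}$. On $U$, the map $(1-s)P$ is $(1-\mu)$-Lipschitz. So $G_b$ is $\mu$-strongly monotone and $2$-Lipschitz on $U$.

*Local refinement.* Put $\varrho=\eta s/10$. We construct a deterministic polynomial-time routine $\operatorname{Ref}(b,z,\delta')$ with two properties:

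(i) it either fails or returns a point within $\delta'$ of $Z(b)$;

(ii) it does not fail if $\|z-Z(b)\|\le\varrho$.

Run the method of Lemma 2.2 on $\mathbb B(z,\varrho)$. At a query with $\|x-z\|>2\varrho$, return an approximate unit vector along $x-z$. Otherwise call the local projector, and fail if it reports $d_K(x)>s$. Output $x$ if the computed projection certifies that $x\in U$ and $\|G_b(x)\|\le\mu\delta'$. Use enough precision that this certification succeeds whenever $d_K(x)\le(1-0.7\eta)s$ and $\|G_b(x)\|\le\mu\delta'/2$. If it does not succeed, return an approximation of $G_b(x)$. Fail if the time bound of Lemma 2.2 is exceeded.

Property (i) follows from strong monotonicity. Under the hypothesis of (ii), every $x\in\mathbb B(z,2\varrho)$ has $d_K(x)\le(1-0.7\eta)s$. If such an $x$ is not output, then $\|x-Z(b)\|\ge\mu\delta'/4$, and hence
$$\langle G_b(x),x-Z(b)\rangle\ge\mu^3\delta'^2/16.$$
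So Lemma 2.2 proves (ii).

*Unique names.* LINE requires exactly one valid string at each time, so we must round $Z(b)$ canonically. Put $h=\varrho/(2n)$ and $\delta'=h/(20(n+1))$. For $j=0,\dots,n$, let $\mathcal G_j$ be the grid of cubes of side $h$ shifted by $\frac{jh}{n+1}(1,\dots,1)$. Each coordinate of $Z(b)$ is at distance less than $10\delta'$ from the grid hyperplanes of at most one $\mathcal G_j$. Hence some cube contains $Z(b)$ with margin $10\delta'$.

Call a cube *accepted* if $\operatorname{Ref}(b,\cdot,\delta')$, started at its center, returns a point lying in the cube with margin $5\delta'$. The cube just found is accepted. Every accepted cube contains $Z(b)$ with margin $4\delta'$. The *name* of $b$ is the accepted cube with the least $j$.

Any $\delta'$-approximation of $Z(b)$ lies in all accepted cubes. It thus identifies one candidate in each grid, and the name can be computed by testing these candidates.

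*The line.* Take $L=\lceil2/(\eta\varrho)\rceil$ and $b_i=u+\frac iL(a-u)$, and let $x_i$ encode the name of $b_i$.

- The string $x_0$ is computable because $\|u-Z(u)\|\le\varrho$.
- The center of the $i$th cube is within $\varrho$ of $Z(b_{i+1})$, so the successor is computable.
- To verify a proposed cube at time $i$, run $\operatorname{Ref}$ from its center. Reject if it fails. Otherwise compute the name of $b_i$ and compare. By (i) and (ii), exactly $x_i$ passes.

Finally, $x_L$ gives $Z(a)$ to any accuracy, and $Pa=(Z(a)-sa)/(1-s)$. □

**Theorem 3.3** *RNVI belongs to PromiseUEOPL.*

*Proof* Run the algorithm of Theorem 3.2 with $\delta\le\eta s/10$, and answer its calls by Proposition 3.2. By padding, the number of calls and the length of each line are fixed in advance.

Concatenate these lines. A state at time $(j,i)$ lists the endpoints of the first $j$ lines and the $i$th string of line $j+1$. The verifier checks the first endpoint, replays the algorithm to obtain the second line, checks its endpoint, and so on. Exactly one state passes at each time, and successors are computable in polynomial time. The last state determines the output. Lemma 2.3 completes the proof. □

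## 4 Nearly Convex Sets and Hardness Results

We encode an instance of LINE as a thin needle that follows its path. First we describe the path by quadratic equations. Then we thicken it and flatten it.

**Proposition 4.1** *Fix a positive integer $c_0$. Given an instance of LINE and the position of a bit $b$ of its answer, one can compute in polynomial time an integer $B\ge2$ and a rational map $F(\tau,z)$ of degree at most two, with $\tau\in\mathbb R$ and $z\in\mathbb R^d$. The absolute values of the coefficients of $F$ sum to at most $B$. With $\lambda=B^{-c_0}$, there is for each $\tau\in[-1,1]$ a point $z^\circ(\tau)$ of norm at most $B$ such that:*

(a) *$\|F(\tau,z^\circ(\tau))\|\le\lambda^6$;*

(b) *$\|z-z^\circ(\tau)\|\le B(\|F(\tau,z)\|+\lambda^6)$ whenever $\|F(\tau,z)\|\le1/B$;*

(c) *the first coordinate $\beta^\circ(\tau)$ of $z^\circ(\tau)$ lies in $[0,1]$, equals $0$ for $\tau\le-1/4$, and equals $b$ for $\tau\ge1/4$;*

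(d) *for $\tau\ge0$, a known list of coordinates of $z^\circ(\tau)$ spells the answer;*

(e) *for a known $\tau_0\in[-1+1/B,-1/4]$, the point $z^\circ(\tau_0)$ can be approximated to any accuracy in polynomial time.*

*Proof* Pad the given line to a length $L_0\ge4$, and put $L=4L_0$. For $0\le i\le L$, let
$$v_i=(\beta_i,\ i,\ x_{\min\{i,L_0\}}),$$
where $i$ is written in binary, $\beta_i=0$ for $i<L/2$, and $\beta_i=b$ otherwise. Let $m$ now denote the length of these strings, and set $v_{-1}=v_0$ and $v_{L+1}=v_L$.

We can construct NAND circuits $S^\pm$ with $S^\pm(v_i)=v_{i\pm1}$. For $e\in\{0,1\}$, we can also construct a circuit $C_e$ that accepts exactly the strings $v_i$ with $0\le i\le L$ and $i\equiv e\pmod2$. Let $I$ be the linear function that reads the index field.

Let $N$ bound the circuit sizes, $m$ and $\log_2L$, and take $N$ larger than a suitable constant. We write $\approx$ for equality up to $2^{O(N)}2^{-2^N}$. Replace each NAND gate by $(x,x')\mapsto1-xx'$. The circuits then become polynomial maps between unit cubes, with Lipschitz constants $2^{O(N)}$.

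*A polynomial step function.* Let $A=2^{O(N)}$ be large. Define $\chi(x)$ by applying $\phi(y)=3y^2-2y^3$ repeatedly to $\frac12+\frac x{2A}$. The map $\phi$ is an increasing self-map of $[0,1]$, symmetric about $1/2$. It multiplies distances from $1/2$ of size at most $1/3$ by at least $5/4$, and $3\phi(y)\le(3y)^2$. So $O(N)$ iterations give a map $\chi:[-A,A]\to[0,1]$ with

$$\chi(x)\approx0\quad(x\le-1/20),\qquad\chi(x)\approx1\quad(x\ge1/20).$$

Its Lipschitz constant is $2^{O(N)}$.

*The path.* Put $t=L(\tau+1)/2$. Write $y=(y^0,y^1)\in\mathbb R^m\times\mathbb R^m$, and call the two blocks *registers*. Let $\Gamma_i(t)$ have $v_i$ in register $i\bmod2$, and
$$v_{i-1}+\chi(t-i)(v_{i+1}-v_{i-1})$$
in the other register. Put $\Gamma(t)=\Gamma_i(t)$, where $i$ is the integer nearest to $t$, with ties rounded down. The properties of $\chi$ give

$$\Gamma_i(t)\approx\Gamma(t)\quad\text{whenever }|t-i|\le3/4.\tag{6}$$

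*Recognizing the path.* For $e\in\{0,1\}$, define $\hat y^e_j=\chi(y_j^e-\frac12)$ and

$$w_e=\chi\Big(1-40\sum_j\big(y^e_j(1-y^e_j)\big)^2\Big)\;C_e(\hat y^e)\;\chi\Big(\tfrac12-\big(t-I(\hat y^e)\big)^2\Big).$$

Let $\pi_e$ have $\hat y^e$ in register $e$, and
$$S^-(\hat y^e)+\chi\big(t-I(\hat y^e)\big)\big(S^+(\hat y^e)-S^-(\hat y^e)\big)$$
in the other register. We choose $A$ to bound all arguments of $\chi$ for $t\in[0,L]$ and $\|y\|^2\le12m$. In this region, $w_e\in[0,1]$ and

$$w_e\pi_e\approx w_e\Gamma(t).\tag{7}$$

To prove (7), suppose first that some $y_j^e$ is within $1/20$ of $1/2$. Then the first factor of $w_e$ is $\approx0$. Otherwise $\hat y^e\approx v$ for a Boolean string $v$. In this case $w_e\approx0$ unless $v=v_i$ with $i\equiv e$ and $|t-i|\le3/4$. For such $v$, (6) gives $\pi_e\approx\Gamma_i(t)\approx\Gamma(t)$.

Define

$$H_1=\sum_ew_e(y-\pi_e),\qquad H_2=(1-w_0)(1-w_1),\qquad H_3=\Big(\frac{\|y\|^2}{4m}\Big)^{2^N}.$$

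By (7), $H_1\approx(w_0+w_1)(y-\Gamma(t))$. At $y=\Gamma(t)$, one weight is $\approx1$ and $\|y\|^2\le2m$, so all three outputs are $\approx0$. If instead $\|y\|^2\le12m$ and $H_2<1/2$, then $w_0+w_1>1/2$. Hence

$$\|y-\Gamma(t)\|\le2\|H_1\|+2^{O(N)}2^{-2^N}.\tag{8}$$

*Quadratic equations.* Compute $H_1,H_2$ by a polynomial-size circuit of additions and multiplications. Compute $H_3$ separately, by $q_0=\|y\|^2/(4m)$ and $q_{j+1}=q_j^2$. Let $z$ consist of $y$ and one variable for each gate. The components of $F$ are the gate residuals together with the output variables. Let $z^\circ(\tau)$ consist of $\Gamma(t)$ and the exact gate values there.

We will take $B=2^{N^{O(1)}}$. Then $2^{O(N)}2^{-2^N}\le\lambda^6$ for large $N$, which proves (a).

For (b), suppose that $\|F(\tau,z)\|\le1/B$. If $\|y\|^2>12m$, then $q_0>2$. Since $q_{j+1}\ge q_j^2-1$, the output $q_N$ would exceed $2$, which is impossible. Thus $\|y\|^2\le12m$, and all exact gate values of the circuit for $H_1,H_2$ are at most $2^{O(N)}$.

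Errors below $1$ grow by a factor of at most $2^{O(N)}$ per gate. By induction, the gate variables of this circuit differ from their exact values at $(t,y)$ by at most $2^{N^{O(1)}}\|F\|$. For sufficiently large $B$, (8) therefore applies and bounds $\|y-\Gamma(t)\|$. A second induction over all gates, comparing with their bounded values at $\Gamma(t)$, gives (b).

Only strings $v_i$ with $|i-t|\le3/2$, together with the boundary conventions above, enter $\Gamma(t)$. Since $L\ge16$, this gives (c) and (d). For (e), take $t=1$, where $\Gamma$ is computable from $v_0,v_1,v_2$, and evaluate the gates with rounding. □

We now thicken the path. Let $\beta$ be the first coordinate of $z$, and define

$$\psi(\beta)=6\beta^2-8\beta^3+3\beta^4,\qquad g(\tau,\beta)=\tau^2-1+\tfrac34\psi(\beta),$$

$$p(\tau,z)=\|F(\tau,z)\|^2+\lambda^2g(\tau,\beta),\qquad K_1=\{p\le0\}.$$

The function $\psi$ is nonnegative, with $\psi(0)=0$ and $\psi(1)=1$. Its derivatives are

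$$\psi'=12\beta(1-\beta)^2,\qquad\psi''=12(1-\beta)(1-3\beta).\tag{9}$$

The term $g$ closes the needle at $\tau\approx-1$ and at $\tau\approx1-b/2$. The next proposition is the key estimate.

**Proposition 4.2** *There are absolute constants $c_0$ and $c_1$ such that, with this $c_0$ in Proposition 4.1, the set $K_1$ is compact and $\|\nabla p\|\ge\lambda^4$ on $\{p=0\}$. Moreover,*

$$\langle\nabla p(u),v-u\rangle\le B^{c_1}\|\nabla_zp(u)\|\,(\tau_v-\tau_u)^2\tag{10}$$

*for all $u,v\in K_1$ with $p(u)=0$.*

*Proof* We write $X\lesssim Y$ for $X\le B^cY$, where $c$ denotes an absolute constant that may change and does not depend on $c_0$. We choose $c_0$ last, so that each expression $B^c\sqrt\lambda$ is as small as needed.

Since $\psi\ge0$, points of $K_1$ satisfy $|\tau|\le1$ and $\|F\|\le\lambda$. By (b), they satisfy $\|z-z^\circ(\tau)\|\lesssim\lambda$. So $K_1$ is compact.

Fix $u=(\tau,z)$ and $v$ in $K_1$, and put
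$$\Delta=v-u=(\Delta\tau,\Delta z),\qquad\Delta F=F(v)-F(u),\qquad f=\|F(u)\|.$$
Write $F_z$ for the partial Jacobian at $u$. Since $F$ is quadratic,
$$\Delta F=DF(u)\Delta+Q(\Delta),\qquad\|Q(\Delta)\|\lesssim\|\Delta\|^2.$$

*Step 1: an inverse Lipschitz bound.* For a unit vector $e$, apply (b) at $z$ and at $z+\sqrt\lambda\,e$. This gives $\sqrt\lambda\lesssim\lambda+\sqrt\lambda\|F_ze\|$, and hence $1\lesssim\|F_ze\|$.

Next, $\|\Delta\|\lesssim\lambda+|\Delta\tau|$. If $|\Delta\tau|$ is below a suitable $B^{-c}$, this follows from (b) at $(\tau,z_v)$. Otherwise it follows from $\|\Delta\|\lesssim1$. Consequently,

$$\|\Delta\|\lesssim\|\Delta F\|+|\Delta\tau|+\|\Delta\|^2\lesssim\|\Delta F\|+|\Delta\tau|+\lambda\|\Delta\| .$$

Absorbing the last term, we obtain

$$\|\Delta\|^2\lesssim\|\Delta F\|^2+(\Delta\tau)^2.\tag{11}$$

*Step 2: the gradient.* From now on let $p(u)=0$. Call $u$ a *tip point* if $f<\lambda^{3/2}$. At such a point $g(u)>-\lambda$. Since $\psi(\beta)\le1+B^c\lambda$, we get $|\tau|\ge0.49$. By (b), (c) and (9), a tip point therefore satisfies

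$$\beta^\circ(\tau)\in\{0,1\},\qquad|\psi'(\beta)|\lesssim f+\lambda^6.\tag{12}$$

Suppose that $f\ge\lambda^3$, and put $e=z-z^\circ(\tau)$. Then $\|e\|\lesssim f$. Expanding $F(\tau,z^\circ(\tau))$ about $u$ and using (a), we find

$$\langle F(u),F_ze\rangle\ge f\big(f-\lambda^6-B^c\|e\|^2\big)\ge f^2/2 .$$

Hence $f\lesssim\|F_z^{\top}F(u)\|$. The other term of $\nabla_zp(u)$ has norm $\frac34\lambda^2|\psi'(\beta)|\lesssim\sqrt\lambda f$. This follows from (12) at a tip point, and from $f\ge\lambda^{3/2}$ elsewhere. Thus

$$f\lesssim\|\nabla_zp(u)\|\qquad\text{if }f\ge\lambda^3.\tag{13}$$

If $f<\lambda^3$, then $u$ is a tip point and $|\partial_\tau p(u)|\ge2\lambda^2|\tau|-B^c\lambda^3\ge\lambda^2/2$. In both cases $\|\nabla p(u)\|\ge\lambda^4$.

*Step 3: the normal inequality.* Put $X=\langle\nabla p(u),\Delta\rangle$. In view of (13), it suffices to prove that

$$X\le0\ \text{ if }f<\lambda^3,\qquad X\le B^cf(\Delta\tau)^2\ \text{ if }f\ge\lambda^3.\tag{14}$$

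Let $R=\psi(\beta_v)-\psi(\beta)-\psi'(\beta)(\beta_v-\beta)$. Direct expansion gives

$$p(v)-p(u)-X=\|\Delta F\|^2+2\langle F(u),Q(\Delta)\rangle+\lambda^2(\Delta\tau)^2+\tfrac34\lambda^2R .$$

Since $p(v)\le0=p(u)$, we obtain

$$X\le-\|\Delta F\|^2-\lambda^2(\Delta\tau)^2+B^cf\|\Delta\|^2-\tfrac34\lambda^2R.\tag{15}$$

We distinguish three cases.

*Case 1: $u$ is not a tip point.* Then $\lambda^2|R|\lesssim f\|\Delta\|^2$. Insert (11) into (15). The multiples of $\|\Delta F\|^2$ have a nonpositive sum because $B^cf\le1$, and (14) follows.

*Case 2: $u$ is a tip point and $|\Delta\tau|\le1/5$.* Then $\tau_v$ has the sign of $\tau$, and $|\tau_v|>1/4$. So $\beta$ and $\beta_v$ are within $B^c\lambda$ of the same element of $\{0,1\}$. By (9), $\psi''\ge-B^c\lambda$ between them, and hence $R\ge-B^c\lambda\|\Delta\|^2$. Now (11) and (15) give

$$X\le\big(B^c(f+\lambda^3)-\lambda^2\big)(\Delta\tau)^2,$$

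which implies (14).

*Case 3: $u$ is a tip point and $|\Delta\tau|>1/5$.* If $\tau\Delta\tau>0$, then $|\beta_v-\beta|\lesssim\lambda$ as in Case 2. This would give $g(v)\ge g(u)+1/6>0$, contrary to $v\in K_1$. So $2\tau\Delta\tau\le-1/6$. Using (12), we get

$$X=2\langle F(u),DF(u)\Delta\rangle+\tfrac34\lambda^2\psi'(\beta)(\beta_v-\beta)+2\lambda^2\tau\Delta\tau\le B^c(f+\lambda^6)-\lambda^2/6 .$$

Since $(\Delta\tau)^2>1/25$, this again implies (14). □

**Theorem 4.1** *RNVI is PromiseUEOPL-complete. More precisely, let an instance of LINE and any integer $r\ge100$ be given. In time polynomial in the instance size and $\log r$, the instance reduces to instances of RNVI with the following properties:*

(a) *$K=\{\tilde p\le0\}$ for a rational polynomial $\tilde p$ of degree four, with a given positive lower bound for $\|\nabla\tilde p\|$ on $\{\tilde p=0\}$;*

(b) *$K$ is $r$-prox-regular and $K\subset[-1,1]\times\mathbb B(0,1/r)$;*

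(c) *$Tu=u-a$, where $a=(2,0,\dots,0)$.*

*The reduction uses either one instance with $\varepsilon$ of polynomial bit length, or polynomially many instances with $\varepsilon=1/20$.*

*Proof* Membership is Theorem 3.3. For hardness, put $\theta=1/(4B^{c_1+1}r)$, and define

$$\tilde p(\tau,\zeta)=p(\tau,\zeta/\theta),\qquad K=\{\tilde p\le0\}=\{(\tau,\theta z):(\tau,z)\in K_1\}.$$

This change of variables preserves the left side of (10). It also gives
$$\|\nabla\tilde p\|\ge\max\{\|\nabla_zp\|/\theta,\ \lambda^4\}\quad\text{on }\{\tilde p=0\}.$$
Hence

$$\langle\nabla\tilde p(u),v-u\rangle\le\frac{\|\nabla\tilde p(u)\|}{2r}\|v-u\|^2$$

for all $u,v\in K$ with $\tilde p(u)=0$. At such a point, $N_K(u)$ lies in the ray generated by $\nabla\tilde p(u)$. All other points of $K$ are interior. So $K$ is $r$-prox-regular. The inclusion in (b) follows from $\|z\|\le2B$ on $K_1$.

Lemma 3.1 supplies the local projector. To obtain $u_0$, approximate $z^\circ(\tau_0)$ within $\lambda^2$. At the resulting rational point, $p\le B^c\lambda^4-\lambda^2/B<0$, provided $c_0$ was chosen large enough. We then scale this point.

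Since $\|T\|\le4\le r$ on $K$, we have

$$E(u,v)+E(v,u)=\Big(\frac{\|Tu\|+\|Tv\|}{2r}-1\Big)\|u-v\|^2\le0 .$$

Thus $T$ is pseudomonotone, and all promises of RNVI hold.

Let $\varepsilon\le1/20$. An $\varepsilon$-solution equals $Pa'$ for some $a'$ with $\|a'-a\|\le\varepsilon$, by Lemma 2.1(b). By Lemma 2.1(c), every valid output is therefore within $3\varepsilon$ of $Pa$.

Put $\tau^*=1-b/2$, so that $g(\tau,b)=\tau^2-(\tau^*)^2$. By Proposition 4.1(a)–(c), the set $K_1$ contains $(\tau,z^\circ(\tau))$ for $\tau=\tau^*-0.01$, and it contains no point with $\tau>\tau^*+0.01$. Together with the inclusion in (b), this shows that the first coordinate of $Pa$ is within $0.02$ of $\tau^*$.

For $\varepsilon=1/20$, the first coordinate of the output is thus within $0.17$ of $1-b/2$, which determines $b$. One instance for each bit recovers the answer.

Alternatively, take $\varepsilon=\theta/10$. Dividing the remaining coordinates of the output by $\theta$ gives a point within $0.4$ of $z^\circ(\tau)$ for some $\tau\ge0$. By Proposition 4.1(d), rounding gives the whole answer. □

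*Remark 4.1* The proof also shows that linear optimization over these sets is hard at constant accuracy: the maximum of the first coordinate is within $0.01$ of either $1$ or $1/2$, according to the hidden bit. Degree four is the least possible for such a result. A nonempty compact sublevel set of a polynomial of degree at most three is convex.

*Remark 4.2* Suppose that a set as in Lemma 3.1 is convex and that $u_0\in K$ is given. Either $u_0$ is far enough from $\{p=0\}$, or one gradient step makes $p$ sufficiently negative. In both cases we obtain a ball in $K$ whose radius has polynomial bit length. Then [9, Theorem 4.3.13] computes projections in polynomial time. The hardness in Theorem 4.1 is therefore caused by a violation of convexity that can be made exponentially small.

*Remark 4.3* On the instances of Theorem 4.1, Algorithm 4.4 of [8] with $\rho=1$ reaches the exact solution in one iteration. Bounds on the number of iterations are thus consistent with our result, because the whole difficulty lies in one auxiliary problem. The hard polynomials are badly conditioned, and this is unavoidable for a single projection. If $r/s$ and $1/\eta$ are polynomially bounded, the line in Proposition 3.2 has polynomial length.

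## 5 Conclusions

In finite dimensions, the pseudomonotonicity introduced in [8] guarantees a solution for every continuous operator. For Lipschitz operators on compact sets with a known feasible point, it also reduces approximate solution to polynomially many auxiliary problems. With local access to projections, the problem is PromiseUEOPL-complete. It remains hard for a single projection onto a quartic set whose reach exceeds its diameter by any prescribed factor.

The hardness applies equally to the mixed problems of [8], since their mixed term may be zero. Our existence theorem and upper bounds do not cover a nonzero mixed term. We have also treated prox-regularity and pseudomonotonicity as promises, and we make no claim about the total search problem in which a violation of these properties is an admissible output.
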